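# Split variational inequality and equilibrium problems without strong monotonicity of the transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine algorithm for the split variational inequality and equilibrium problem in a Hilbert space is studied when the transformation is weakly continuous and onto, but only monotone. The problem is assumed consistent, its operators inverse strongly monotone, and the viscosity term contractive relative to the transformation. The iterates then converge strongly whenever the solution selected by the viscosity term is unique, in particular when the transformation is injective. A second algorithm covers continuous pseudomonotone data. The main tool is a closed graph theorem, by which every weakly continuous monotone bijection of a closed convex set is a norm homeomorphism. If any one of monotonicity, weak continuity and uniqueness is deleted, no deterministic method based on operator values converges strongly to a selected solution for all data.

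**Keywords:** affine algorithm; split problem; variational inequality; equilibrium problem; closed graph theorem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\psi$ map $C$ onto $C$. This paper concerns the problem of finding $x^*\in C$ with

$$x^*\in \mathrm{GVI}(B,\psi,C)\quad\text{and}\quad \psi(x^*)\in \mathrm{EP}(F,A). \tag{1.1}$$

Here $A,B:C\to H$, $F:C\times C\to\mathbb R$, and

$$\mathrm{GVI}(B,\psi,C)=\{x\in C:\langle Bx,\psi(y)-\psi(x)\rangle\ge0\ \ \forall y\in C\},$$

$$\mathrm{EP}(F,A)=\{w\in C:F(w,y)+\langle Aw,y-w\rangle\ge0\ \ \forall y\in C\}.$$

Write $S$ for the solution set of (1.1). Given $\varphi:C\to H$ and $\delta>0$, the set $S^*$ of *selected solutions* consists of those $x^*\in S$ for which

$$\langle\delta\varphi(x^*)-\psi(x^*),\psi(x)-\psi(x^*)\rangle\le0,\quad\forall x\in S. \tag{1.2}$$

Yao, Chen and Liou [1, Theorem 3.2] proved that an affine algorithm converges strongly to the solution of (1.2) when $\psi$ is weakly continuous and strongly monotone. There are three reasons to return to their theorem.

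**Reason 1** In the classical split problems [2, 3] the transformation is linear. For nonlinear $\psi$, the analysis yields convergence of $\psi(x_n)$, and strong monotonicity is used to pass to $x_n$. Later work in this line, such as [4], keeps that hypothesis. The same difficulty appears in the recent theory of monotone pairs of operators. Le, Dao and Théra obtain strong convergence to a solution for a strongly monotone pair [5, Theorem 4.2]; see [6] for an inertial version. For a merely monotone pair, their Halpern method converges to the *image* of a solution [5, Theorem 4.6].

**Reason 2** The classical continuity theorems for monotone operators give norm-to-weak continuity [7, 8], or norm continuity on a dense $G_\delta$ subset of an open domain (see [9]). Neither suffices here, because $\psi^{-1}$ must be norm continuous at one prescribed point, possibly on the boundary of $C$.

**Reason 3** The algorithm of [1] inverts $\psi$ exactly at every iteration, and it needs inverse strong monotonicity of both operators.

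We show that strong monotonicity of $\psi$ can be replaced by monotonicity, or even cohypomonotonicity, together with uniqueness of the solution of (1.2) (Theorem 3.2). No coercivity, compactness or continuity of $\psi^{-1}$ is assumed. The required continuity comes from a closed graph theorem (Theorem 2.6), which to our knowledge is new. Theorem 3.7 and Proposition 3.8 address Reason 3. Theorem 3.9 shows that cohypomonotonicity, weak closedness of the graph and uniqueness cannot be deleted, whichever deterministic method based on values of $B$ is used.

## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

### 2.1 Monotonicity

A set $G\subset H\times H$ is *monotone* if $\langle a-a',b-b'\rangle\ge0$ for all $(a,b),(a',b')\in G$. We write $G(a)=\{b:(a,b)\in G\}$. A mapping is monotone if its graph is. In the following definitions, $x$ and $y$ range over $C$.

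- $B$ is *$\alpha$-inverse strongly $\psi$-monotone*, with $\alpha>0$, if $\langle Bx-By,\psi(x)-\psi(y)\rangle\ge\alpha\|Bx-By\|^2$.
- $B$ is *$\psi$-pseudomonotone* if $\langle Bx,\psi(y)-\psi(x)\rangle\ge0$ implies $\langle By,\psi(y)-\psi(x)\rangle\ge0$.
- $\psi$ is *cohypomonotone* [10] if, for some $\sigma\ge0$,
$$\langle\psi(x)-\psi(y),x-y\rangle\ge-\sigma\|\psi(x)-\psi(y)\|^2. \tag{2.1}$$
- $\psi$ is *paramonotone* if it is monotone and $\langle\psi(x)-\psi(y),x-y\rangle=0$ implies $\psi(x)=\psi(y)$.

The prefix $\psi$ is omitted when $\psi$ is the identity $I$. Monotone mappings are cohypomonotone, and strictly monotone mappings are paramonotone.

### 2.2 Nonexpansivity and continuity

A mapping $T$ is *firmly nonexpansive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(x-y)-(Tx-Ty)\|^2.$$

An example is the metric projection $P_C$, which satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. For a continuous convex $g:H\to\mathbb R$, let $\operatorname{prox}_g v$ be the minimizer of $g+\frac12\|\cdot-v\|^2$. Then $I-\operatorname{prox}_g$ is $1$-inverse strongly monotone, and its zeros are the minimizers of $g$.

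Weak continuity and weak closedness are understood sequentially. A weakly continuous mapping on $C$ has a weakly closed graph and is bounded on bounded sets. We call $B$ *$\psi$-continuous* if $\psi(x_n)\to\psi(x)$ implies $Bx_n\to Bx$.

### 2.3 Equilibrium problem

**Problem 2.1** Find a point of $S^*$ under the following assumptions:

- (A1) $B$ is $\alpha$-inverse strongly $\psi$-monotone;
- (A2) $\psi:C\to C$ is onto and cohypomonotone, and its graph is weakly closed;
- (A3) $F$ satisfies (F1)–(F4) below;
- (A4) $A$ is $\beta$-inverse strongly monotone;
- (A5) $\delta\|\varphi(x)-\varphi(y)\|\le\rho\|\psi(x)-\psi(y)\|$ on $C$, for some $\rho\in[0,1)$.

The conditions on $F$ are the usual ones. For $x,y,z\in C$:

- (F1) $F(x,x)=0$;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (F4) $F(x,\cdot)$ is convex and lower semicontinuous.

### 2.4 Useful lemmas

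The four lemmas of this subsection are known.

**Lemma 2.2** (Combettes and Hirstoaga [11]) *Assume (A3). For $t>0$ and $x\in H$ there is exactly one $z=T_tx\in C$ with $tF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_t$ is firmly nonexpansive.*

If $F=0$, then $T_t=P_C$. For $E:C\to H$, the set $\mathrm{EP}(F,E)$ is the fixed point set of $T_t(I-tE)$. Moreover, $z=T_t(v-tEv)$ satisfies

$$F(y,z)\le-F(z,y)\le\Big\langle Ev+\frac{z-v}{t},\,y-z\Big\rangle,\quad\forall y\in C. \tag{2.2}$$

**Lemma 2.3** (Xu [12]) *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.4** (Minty's argument) *Assume (A3), and let $E:C\to H$ be continuous.*

(a) *If $q\in C$ and $F(y,q)\le\langle Ey,y-q\rangle$ for all $y\in C$, then $q\in\mathrm{EP}(F,E)$. For monotone $E$ the converse holds, so $\mathrm{EP}(F,E)$ is closed and convex.*

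(b) *Let $E$ be monotone and Lipschitz, and let $\inf t_n>0$. If $v_n\in C$, $v_n\rightharpoonup q$ and $v_n-T_{t_n}(v_n-t_nEv_n)\to0$, then $q\in\mathrm{EP}(F,E)$.*

*Proof* (a) For $y_t=q+t(y-q)$ with $0<t<1$, conditions (F1) and (F4) give

$$0\le tF(y_t,y)+(1-t)F(y_t,q)\le tF(y_t,y)+t(1-t)\langle Ey_t,y-q\rangle.$$

Divide by $t$ and use (F3). The converse follows from (F2) and the monotonicity of $E$.

(b) Put $z_n=T_{t_n}(v_n-t_nEv_n)$. By (2.2),

$$F(y,z_n)\le\langle Ez_n,y-z_n\rangle+o(1)\le\langle Ey,y-z_n\rangle+o(1).$$

Since $F(y,\cdot)$ is weakly lower semicontinuous, (a) applies to $q$. □

**Lemma 2.5** (Browder [13]) *Let $E:C\to H$ be continuous and monotone, with $\mathrm{EP}(0,E)\neq\emptyset$. For $\eta>0$, the set $\mathrm{EP}(0,E+\eta I)$ is a single point. As $\eta\downarrow0$, this point converges strongly to the element of least norm of $\mathrm{EP}(0,E)$.*

### 2.5 A closed graph theorem

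The next result takes the place of strong monotonicity. Its proof shows that one failure of norm convergence can be repeated in arbitrarily many almost orthogonal directions, which contradicts local boundedness.

**Theorem 2.6** *Let $G\subset C\times C$ be monotone and weakly closed, with $G(c)\ne\emptyset$ for every $c\in C$. Let $(a_n,b_n)\in G$ and $a_n\to a$.*

(i) *The sequence $\{b_n\}$ is bounded, and its weak cluster points lie in $G(a)$.*

(ii) *If $G(a)$ is a singleton or $a\in\operatorname{int}C$, then every weakly convergent subsequence of $\{b_n\}$ converges strongly.*

*Proof* (i) Only boundedness needs proof. We adapt the usual Baire category argument to a domain whose interior may be empty. Suppose that, along a subsequence, $\|b_n\|\to\infty$ and $b_n/\|b_n\|\rightharpoonup e$. By monotonicity,

$$\langle b_n,c-a_n\rangle\le\|y\|\,\|c-a_n\|,\quad\forall (c,y)\in G. \tag{2.3}$$

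Dividing by $\|b_n\|$ gives $\langle e,c-a\rangle\le0$ for all $c\in C$. For large $n$, the points $a+(b_n-a)/\|b_n\|$ lie in $C$, and they converge weakly to $a+e$. We may therefore take $c=a+e$, which gives $e=0$.

Let $D_k$ be the closure of $\{c\in C:\|y\|\le k\text{ for some }y\in G(c)\}$. These sets cover $C$. By Baire's theorem, some $D_k$ contains $\{c\in C:\|c-c_0\|\le r\}$, with $c_0\in C$ and $r>0$. By (2.3) and continuity in $c$,

$$\langle b_n,c-a_n\rangle\le k\|c-a_n\|,\quad\forall c\in D_k.$$

For large $n$, insert $c=c_0+r(b_n-c_0)/\|b_n-c_0\|\in D_k$ and divide by $\|b_n\|$. Since $e=0$, the left side tends to $r$. The right side tends to $0$, a contradiction.

(ii) Suppose the assertion fails. After passing to a subsequence,

$$b_n\rightharpoonup b\in G(a),\qquad d_n:=b_n-b,\qquad\|d_n\|\to\ell>0.$$

Part (i) holds for every sequence tending to $a$. Hence there are $r>0$ and $K\ge\sup_n\|d_n\|$ such that

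$$\|y-b\|\le K\quad\text{whenever }(c,y)\in G,\ \|c-a\|\le r. \tag{2.4}$$

Fix an integer $m>5K^2/\ell^2$ and positive numbers $t_1,\dots,t_m$ with

$$\sum_{j=1}^m t_j=1,\qquad K^2\sum_{i<j}t_i\le\frac{\ell^2t_j}{4}\quad(1\le j\le m). \tag{2.5}$$

A normalized geometric progression with a large ratio has these properties.

Put $h=b-a$ if $G(a)=\{b\}$. Otherwise $a\in\operatorname{int}C$; in that case put $h=0$ and decrease $r$ so that $C$ contains the closed ball of radius $r$ about $a$. In both cases $\langle y-b,h\rangle=0$ for all $y\in G(a)$. By (i), we can decrease $r$ further so that

$$\langle y-b,h\rangle\le\frac{\ell^2}{4}\min_j t_j\quad\text{whenever }(c,y)\in G,\ \|c-a\|\le r. \tag{2.6}$$

Choose $s\in(0,1]$ with $s(\|h\|+K)\le r$. Every point of the form

$$c=a+s\Big(h+\sum_{i=1}^{j}t_id_{n_i}\Big),\qquad0\le j\le m, \tag{2.7}$$

satisfies $\|c-a\|\le r$. It also lies in $C$: in the singleton case it is a convex combination of $a,b,b_{n_1},\dots,b_{n_j}$, and in the other case it lies in the ball. By (2.4),

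$$N(c):=\inf_{y\in G(c)}\|y-b\|^2\le K^2.$$

We now choose $n_1,\dots,n_m$ successively so that each new index increases $N$ by at least $\ell^2/5$. Let $c$ be the point (2.7) formed with $n_1,\dots,n_{j-1}$, and put $c_n=c+st_jd_n$. Take $y_n\in G(c_n)$ with $\|y_n-b\|^2\le N(c_n)+1/n$. Along a subsequence, $y_n\rightharpoonup y$. Since $c_n\rightharpoonup c$ and $G$ is weakly closed, $y\in G(c)$.

Monotonicity, applied to $(c_n,y_n)$ and $(a_n,b_n)$, gives

$$0\le\langle y_n-b_n,c-a_n\rangle+st_j\langle y_n-b_n,d_n\rangle.$$

The first term tends to $\langle y-b,c-a\rangle$, which is at most $st_j\ell^2/2$ by (2.4)–(2.6). In the second term,

$$\langle y_n-b_n,d_n\rangle=\langle y_n-y,d_n\rangle-\ell^2+o(1).$$

Thus $\liminf\langle y_n-y,d_n\rangle\ge\ell^2/2$, and so $\liminf\|y_n-y\|\ge\ell/2$. Along the subsequence,

$$N(c_n)=\|y_n-y\|^2+\|y-b\|^2+o(1)\ge\frac{\ell^2}{4}+N(c)+o(1).$$

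Hence some index $n_j$ satisfies $N(c_{n_j})\ge N(c)+\ell^2/5$. After $m$ steps we reach a point (2.7) with $N\ge m\ell^2/5>K^2$, a contradiction. □

**Corollary 2.7** *Assume (A2), and let $x_n\in C$ and $\psi(x_n)\to w$.*

(a) *The sequence $\{x_n\}$ is bounded, and its weak cluster points lie in $\psi^{-1}(w)$.*

(b) *If $\psi^{-1}(w)=\{x\}$, then $x_n\to x$.*

(c) *If $w\in\operatorname{int}C$, then $\psi^{-1}(w)$ is compact and $\operatorname{dist}(x_n,\psi^{-1}(w))\to0$.*

*Moreover, every monotone bijection of $C$ with weakly closed graph is a norm homeomorphism.*

*Proof* With $\sigma$ as in (2.1), the set

$$G=\Big\{\Big(\psi(x),\frac{x+\sigma\psi(x)}{1+\sigma}\Big):x\in C\Big\}$$

satisfies the hypotheses of Theorem 2.6. This gives (a) and (b). In case (c), every sequence whose images converge to $w$ has a subsequence converging strongly to a point of $\psi^{-1}(w)$, and both assertions follow. For the last statement, use (b) for the inverse and apply Theorem 2.6 to the graph of the mapping itself. □

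## 3 Algorithms and convergence analysis

### 3.1 The affine algorithm

The first method is that of [1], with an error allowed in the inversion of $\psi$. Let $\alpha_n,\beta_n\in[0,1]$ and $\varepsilon_n\ge0$.

**Algorithm 3.1**

Step 0. (Initialization) Take $w_0\in C$.

Step 1. (Inversion step) Choose any $x_n\in C$ with $\|\psi(x_n)-w_n\|\le\alpha_n\varepsilon_n$.

Step 2. (Projection step) Set

$$u_n=P_C\big[\alpha_n\delta\varphi(x_n)+(1-\alpha_n)(\psi(x_n)-\mu_nBx_n)\big].$$

Step 3. (Proximal step) Set $z_n=T_{\lambda_n}(u_n-\lambda_nAu_n)$.

Step 4. (Affine step) Set $w_{n+1}=\beta_nw_n+(1-\beta_n)z_n$.

**Theorem 3.2** *Assume (A1)–(A5), $S\neq\emptyset$, and*

- (C1) $0<\inf\lambda_n\le\sup\lambda_n<2\beta$ *and* $0<\inf\mu_n\le\sup\mu_n<2\alpha$;
- (C2) $\alpha_n\to0$ *and* $\sum_n(1-\beta_n)\alpha_n=\infty$;
- (C3) $\varepsilon_n\to0$.

*Then $S^*=\psi^{-1}(w^*)$ for some $w^*\in C$, and every sequence $\{x_n\}$ produced by Algorithm 3.1 has the following properties.*

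(a) *$\psi(x_n)\to w^*$, the sequence $\{x_n\}$ is bounded, and its weak cluster points lie in $S^*$.*

(b) *If (1.2) has only one solution $x^*$, in particular if $\psi$ is injective, then $x_n\to x^*$ strongly.*

(c) *If $w^*\in\operatorname{int}C$, in particular if $C=H$, then $S^*$ is compact and $\operatorname{dist}(x_n,S^*)\to0$.*

When $S^*$ has several points and $w^*\notin\operatorname{int}C$, we assert only (a).

**Remark 3.3** In [1], $\psi$ is weakly continuous, onto and $\gamma$-strongly monotone, and $\varphi$ is $L$-Lipschitz with $\delta L<\gamma$. Then $\psi$ is injective, (A2) holds, and (A5) holds with $\rho=\delta L/\gamma$. The step sizes there stay away from the ends of their ranges, as the proof in [1] requires. So [1, Theorem 3.2] is contained in (b), with $\varepsilon_n=0$.

The further conditions $\gamma<2\alpha$, $\mu_{n+1}-\mu_n\to0$, $\lambda_{n+1}-\lambda_n\to0$ and $0<\inf\beta_n\le\sup\beta_n<1$ of [1] are not needed. We remove them by a subsequence argument of a kind that is standard for viscosity methods [14, 15]. See [16] for vanishing resolvent parameters in problems without a nonlinear transformation. The new step is the passage from $\psi(x_n)$ to $x_n$.

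**Remark 3.4** Let $C=H=\ell^2$, with unit vectors $e_k$. Let $g_k$ be the odd continuous function with slope $1/k$ on $[1,k+1]$ and slope $1$ on the rest of $[0,\infty)$. Then $\psi(x)=(g_k(x_k))_{k\ge1}$ is a weakly continuous monotone bijection, so (b) applies. However,

$$\psi((k+1)e_k)=2e_k,\qquad\psi(2e_k)-\psi(e_k)=e_k/k.$$

Thus $\psi^{-1}$ is neither bounded nor uniformly continuous on the closed ball of radius $2$. Replacing the slope $1/k$ by $0$ gives a noninjective example covered by (c). Every invertible bounded linear operator on $H$ also satisfies (A2), with $\sigma=\|\psi^{-1}\|$. Condition (A5) always holds for constant $\varphi$.

**Remark 3.5** By (A1) and (A5), $B$ and $\varphi$ are constant on each set $\psi^{-1}(w)$. We can therefore define $\hat B,f:C\to H$ by

$$\hat B\psi(x)=Bx,\qquad f(\psi(x))=\delta\varphi(x).$$

Then $\hat B$ is $\alpha$-inverse strongly monotone and $f$ is a $\rho$-contraction. Put $\Omega=\mathrm{EP}(0,\hat B)\cap\mathrm{EP}(F,A)$. We have $S=\psi^{-1}(\Omega)$, and $x\in S^*$ if and only if $w=\psi(x)$ satisfies

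$$w\in\Omega,\qquad\langle f(w)-w,v-w\rangle\le0\quad\forall v\in\Omega. \tag{3.1}$$

Two solutions $w,w'$ of (3.1) satisfy $\|w-w'\|^2\le\rho\|w-w'\|^2$, so they coincide.

*Proof of Theorem 3.2* By Lemma 2.4(a), the nonempty set $\Omega$ is closed and convex. The fixed point $p=w^*$ of the contraction $P_\Omega f$ solves (3.1), so $S^*=\psi^{-1}(p)$. Put

$$v_n=\psi(x_n),\qquad y_n=v_n-p-\mu_n(\hat Bv_n-\hat Bp),\qquad h_n=\alpha_n(f(v_n)-p)+(1-\alpha_n)y_n.$$

Since $p\in\Omega$, we have $p=P_C[p-(1-\alpha_n)\mu_n\hat Bp]=T_{\lambda_n}(p-\lambda_nAp)$. Write $r_n=\lambda_n(Au_n-Ap)$. Inverse strong monotonicity, firm nonexpansivity and (C1) give a constant $\kappa\in(0,1]$ such that

$$\begin{aligned}
\|y_n\|^2&\le\|v_n-p\|^2-\kappa\|y_n-(v_n-p)\|^2,\\
\|u_n-p\|^2&\le\|h_n\|^2-\|h_n-(u_n-p)\|^2,\\
\|z_n-p\|^2&\le\|u_n-p\|^2-\frac{2\beta-\lambda_n}{\lambda_n}\|r_n\|^2-\|u_n-z_n-r_n\|^2\\
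&\le\|u_n-p\|^2-\kappa\|u_n-z_n\|^2.
\end{aligned} \tag{3.2}$$

In particular,

$$\|z_n-p\|\le\|h_n\|\le[1-(1-\rho)\alpha_n]\|w_n-p\|+\alpha_n(\|f(p)-p\|+\varepsilon_n).$$

Step 4 and induction give

$$\|w_n-p\|\le\max\Big\{\|w_0-p\|,\ \frac{\|f(p)-p\|+\sup_k\varepsilon_k}{1-\rho}\Big\}.$$

Hence $w_n,v_n,y_n,h_n,u_n,z_n,f(v_n)$ and $\hat Bv_n$ are bounded. Set

$$D_n=\|y_n-(v_n-p)\|^2+\|h_n-(u_n-p)\|^2+\|u_n-z_n\|^2.$$

From now on let $n$ be so large that $\alpha_n\le1/2$. Expanding $\|h_n\|^2$ and using (3.2), we get

$$\|z_n-p\|^2\le(1-2\alpha_n)\|v_n-p\|^2+2\alpha_n\langle f(v_n)-p,y_n\rangle-\frac\kappa4D_n+O(\alpha_n^2).$$

With $M=\sup_n\|f(v_n)-p\|$,

$$\langle f(v_n)-p,y_n\rangle\le\rho\|v_n-p\|^2+\langle f(p)-p,v_n-p\rangle+M\sqrt{D_n}.$$

Also $2M\alpha_n\sqrt{D_n}\le\kappa D_n/8+8M^2\alpha_n^2/\kappa$ and $\|v_n-p\|^2=\|w_n-p\|^2+O(\alpha_n\varepsilon_n)$. So, for some constant $M'$,

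$$\|z_n-p\|^2\le[1-2(1-\rho)\alpha_n]\|w_n-p\|^2+R_n+M'\alpha_n(\alpha_n+\varepsilon_n), \tag{3.3}$$

where $R_n=2\alpha_n\langle f(p)-p,v_n-p\rangle-\kappa D_n/8$.

We claim that, for each $\eta>0$, we have $R_n\le\eta\alpha_n$ for all large $n$. Otherwise there is a subsequence along which

$$2\langle f(p)-p,v_n-p\rangle>\eta,\qquad D_n=O(\alpha_n),\qquad v_n\rightharpoonup q.$$

Since $D_n\to0$ and $h_n-y_n\to0$, we get $u_n-v_n\to0$ and $z_n-u_n\to0$ along this subsequence. Step 2 gives $u_n-P_C(v_n-\mu_n\hat Bv_n)\to0$. Lemma 2.4(b), applied to $(0,\hat B)$ and to $(F,A)$, shows that $q\in\Omega$. But $2\langle f(p)-p,q-p\rangle\ge\eta$, which contradicts (3.1).

By the claim, $R_n\le\alpha_n\eta_n$ for some sequence $\eta_n\to0$. Put $\gamma_n=2(1-\rho)(1-\beta_n)\alpha_n$. From (3.3) and Step 4,

$$\|w_{n+1}-p\|^2\le(1-\gamma_n)\|w_n-p\|^2+\gamma_n\frac{\eta_n+M'(\alpha_n+\varepsilon_n)}{2(1-\rho)}.$$

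Lemma 2.3 gives $w_n\to p$, and hence $\psi(x_n)\to p$. Assertions (a)–(c) now follow from Corollary 2.7. □

### 3.2 Continuous pseudomonotone data

We next replace (A1) and (A4) by weaker assumptions:

- (A1′) $B$ is $\psi$-pseudomonotone and $\psi$-continuous;
- (A4′) $A$ is continuous, and $F(x,y)+\langle Ax,y-x\rangle\ge0$ implies $F(y,x)+\langle Ay,x-y\rangle\le0$.

If $\psi$ is injective and satisfies (A2), every continuous $B$ is $\psi$-continuous, by Corollary 2.7. The implication in (A4′) holds if $A$ is monotone, or if $F=0$ and $A$ is pseudomonotone.

The following method combines shrinking projections [17], in the viscosity form of [18], with separating half-spaces of the kind used in [19, 20]. It uses no constants of $A$ or $B$ and no line search, but its constraints accumulate. Let $0\le\varepsilon_n\to0$, and let $\{t_n\}$ be a positive sequence in which each of $1,\frac12,\frac14,\dots$ occurs infinitely often.

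**Algorithm 3.6**

Step 0. (Initialization) Take $w_0\in C$ and $C_0=C$.

Step 1. (Inversion step) Choose $x_n\in C$ and then $y_n\in C$ with

$$\|\psi(x_n)-w_n\|\le\varepsilon_n,\qquad\|\psi(y_n)-P_C(w_n-t_nBx_n)\|\le\varepsilon_n.$$

Step 2. (Proximal step) Set $z_n=T_{t_n}(w_n-t_nAw_n)$.

Step 3. (Projection step) Let $C_{n+1}$ be the set of $w\in C_n$ such that

$$\langle By_n,w-\psi(y_n)\rangle\le0,\qquad\langle w_n-z_n-t_n(Aw_n-Az_n),w-z_n\rangle\le0, \tag{3.4}$$

and set $w_{n+1}=P_{C_{n+1}}(\delta\varphi(x_n))$.

**Theorem 3.7** *Assume (A1′), (A2), (A3), (A4′), (A5) and $S\ne\emptyset$. Then all conclusions of Theorem 3.2 hold for Algorithm 3.6.*

*Proof* The reduction of Remark 3.5 remains valid, with $\hat B$ now continuous and pseudomonotone. Let $p\in\Omega$. By (A1′), $p$ satisfies the first inequality in (3.4). By (A4′), $F(z_n,p)+\langle Az_n,p-z_n\rangle\le0$, and together with (2.2) this gives the second. Hence the closed convex set $Q=\bigcap_nC_n$ contains $\Omega$, and the algorithm is well defined.

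Let $q$ be the fixed point of $P_Qf$, and put $q_n=P_{C_n}f(q)$. For $m\ge n$,

$$\|q_m-q_n\|^2\le\|q_m-f(q)\|^2-\|q_n-f(q)\|^2.$$

The numbers $\|q_n-f(q)\|$ are nondecreasing and at most $\|q-f(q)\|$. So $\{q_n\}$ converges to a point of $Q$ that is no farther from $f(q)$ than $q$ is. That point is $q$. Since

$$\|w_{n+1}-q\|\le\rho\|w_n-q\|+\rho\varepsilon_n+\|q_{n+1}-q\|,$$

we obtain $w_n\to q$ and $\psi(x_n)\to q$.

It remains to show that $q\in\Omega$. Fix $t=2^{-j}$. Along the indices with $t_n=t$,

$$\psi(y_n)\to y^t:=P_C(q-t\hat Bq),\qquad z_n\to z^t:=T_t(q-tAq).$$

Passing to the limit in (3.4) with $w=q$ gives

$$\langle\hat By^t,q-y^t\rangle\le0,\qquad\|q-z^t\|^2\le t\langle Aq-Az^t,q-z^t\rangle.$$

The projection inequality gives $\|q-y^t\|^2\le t\langle\hat Bq,q-y^t\rangle$. Therefore

$$\|q-y^t\|\le t\|\hat Bq-\hat By^t\|,\qquad\|q-z^t\|\le t\|Aq-Az^t\|. \tag{3.5}$$

Now let $j\to\infty$. Clearly $y^t\to q$. By (F4), $F(q,\cdot)$ has a continuous affine minorant. So (2.2) with $y=q$ gives $\|z^t-q\|^2\le tM(1+\|z^t-q\|)$ for some constant $M$, and $z^t\to q$. By (3.5) and continuity, $(y^t-q)/t\to0$ and $(z^t-q)/t\to0$.

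Taking limits in (2.2) for $y^t$ (with the zero bifunction) and for $z^t$, we find

$$0\le\langle\hat Bq,y-q\rangle,\qquad F(y,q)\le\langle Aq,y-q\rangle,\quad\forall y\in C.$$

Lemma 2.4(a), with the constant operator $E\equiv Aq$, now gives $q\in\Omega$. Since $q=P_Qf(q)$ and $\Omega\subset Q$, the point $q$ solves (3.1). Thus $S^*=\psi^{-1}(q)$, and Corollary 2.7 completes the proof. □

The next result carries out the inversion steps using only values of $\psi$ and projections onto $C$. It applies in particular to every $\psi$ admitted in [1]. The iteration is a normalized form of iterative regularization [21].

**Proposition 3.8** *Let $\psi:C\to C$ be onto, monotone and weakly continuous. Suppose that $C=H$ or that $\psi$ is paramonotone. For $w,\xi_1\in C$, define*

$$d_k=\psi(\xi_k)-w+k^{-1/6}\xi_k,\qquad\xi_{k+1}=P_C\Big[\xi_k-\frac{k^{-2/3}d_k}{\max\{1,\|d_k\|\}}\Big].$$

*Then $\psi(\xi_k)\to w$. Hence an inversion step with positive tolerance needs only finitely many evaluations of $\psi$.*

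*Proof* Theorem 2.6, applied to the graph of $\psi$, shows that $\psi$ is norm continuous. Also, $\mathrm{EP}(0,\psi-w)=\psi^{-1}(w)$. This is clear if $C=H$. Otherwise, let $x\in\mathrm{EP}(0,\psi-w)$ and $\psi(x')=w$. Then $\langle\psi(x)-\psi(x'),x-x'\rangle\le0$, and paramonotonicity gives $\psi(x)=w$.

Let $\eta_k=k^{-1/6}$, and let $q_k$ be the point of $\mathrm{EP}(0,\psi-w+\eta_kI)$. By Lemma 2.5, $q_k\to q$ with $\psi(q)=w$. Adding the inequalities that define $q_k$ and $q_{k+1}$ gives

$$\|q_{k+1}-q_k\|\le(1-\eta_{k+1}/\eta_k)\|q_{k+1}\|=O(1/k).$$

If $\|\xi_k-q\|\ge\|q\|$, then $\langle d_k,\xi_k-q\rangle\ge\eta_k\langle\xi_k,\xi_k-q\rangle\ge0$, and so $\|\xi_{k+1}-q\|^2\le\|\xi_k-q\|^2+k^{-4/3}$. Otherwise $\|\xi_{k+1}-q\|\le\|q\|+1$. Thus $\{\xi_k\}$ is bounded, and so is $\{d_k\}$.

Since $\langle d_k,\xi_k-q_k\rangle\ge\eta_k\|\xi_k-q_k\|^2$, there is $c\in(0,1]$ with

$$\|\xi_{k+1}-q_{k+1}\|^2\le(1-ck^{-5/6})\|\xi_k-q_k\|^2+O(1/k).$$

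Lemma 2.3 gives $\xi_k\to q$, and hence $\psi(\xi_k)\to w$. □

### 3.3 Necessity of the hypotheses

Take $C=H$, $F=0$, $A=0$ and $\varphi=0$. A *method* is a deterministic rule that, at step $n\ge1$, chooses $\xi_n\in H$, receives $B\xi_n$, and outputs $x_n\in H$. Its choices may depend in any way on $\psi$ and on the values received so far. In particular, it may invert $\psi$ exactly. Schemes with finitely many evaluations per iteration are included, by repeating outputs.

**Theorem 3.9** *There are surjections $\psi:H\to H$ of each of the following types:*

(i) *monotone and Lipschitz on $H=\mathbb R^3$, hence weakly continuous, but not injective;*

(ii) *monotone, Lipschitz and injective;*

(iii) *weakly continuous and injective;*

*with the following property. For every method there is a $1$-inverse strongly $\psi$-monotone $B$, with $S^*\ne\emptyset$, for which the outputs do not converge strongly to a point of $S^*$.*

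Thus none of uniqueness, weak closedness of the graph and cohypomonotonicity can be deleted from Theorem 3.2(b), even if the algorithm is changed. The statement concerns the selected solutions, not arbitrary points of $S$. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [22].

*Proof* **The transformations.** In each case we construct a surjection $\chi$ of a Hilbert space $X$ and points $a_k\in X$, $k\ge1$. Each $a_k$ will have a unique preimage $b_k$, with

$$\|a_k\|\le2^{-k},\qquad\|b_{k+1}-b_k\|\ge1.$$

(i) Take $X=\mathbb R$, $\chi=I-P_{[-1,1]}$ and $a_k=(-2)^{-k}$. Then $b_k=(-1)^k(1+2^{-k})$.

(ii) Take $X=\ell^2$ and $\chi=D+I-P_U$, where $U$ is the closed unit ball and $D$ is the linear operator with $De_k=2^{-k}e_k$. This mapping is strictly monotone, Lipschitz and coercive, so it is bijective by the Browder–Minty theorem. Take $a_k=2^{-k}e_k$ and $b_k=e_k$.

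(iii) Take $X=\mathbb R\times\ell^2$ and $\chi(t,y)=(t,y-\omega(t))$. Here $\omega(2^{-k})=e_k$, $\omega$ is affine between consecutive points $2^{-k}$, $\omega=0$ on $(-\infty,0]$, and $\omega=e_1$ on $[1/2,\infty)$. Then $\chi$ is a weakly continuous bijection. Take $a_k=(2^{-k},0)$ and $b_k=(2^{-k},e_k)$.

Let $H=\mathbb R\times\mathbb R\times X$, $\psi(r,t,y)=(r,t,\chi(y))$ and $e=(1,0,0)$. Put

$$p_k=(0,3-2^{-k},a_k),\qquad K_k=\overline{\operatorname{conv}}\{p_j:j\ge k\}.$$

The sets $K_k$ decrease, and all contain $p_\infty=(0,3,0)$. For $j>k$ we have $\langle p_k,p_j-p_k\rangle\ge2^{-k}-2\cdot4^{-k}\ge0$. Hence $p_k+re$ is the element of least norm of $K_k+re$, for every $r\in\mathbb R$.

**The answers.** Fix a method. Set $k_0=k_1=1$. Once $x_n$ has been output, put $k_{n+1}=k_n+1$ if the $X$-component of $x_n$ is within $1/3$ of $b_{k_n}$, and $k_{n+1}=k_n$ otherwise.

We construct convex $1$-Lipschitz functions $g_0\le g_1\le\cdots$, and answer the $n$th query by

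$$\psi(\xi_n)-\pi_n,\qquad\pi_n:=\operatorname{prox}_{g_n}\psi(\xi_n).$$

We also construct numbers $r_n\ge0$ and $\kappa_n\in(0,1]$ such that, with $Z_n=K_{k_n}+r_ne$,

$$\begin{gathered}
g_n=2r_n\ \text{ on }Z_n,\qquad g_n\ge2r_n+\kappa_n\operatorname{dist}(\cdot,Z_n),\\
g_n(\pi_i)=g_i(\pi_i)>2r_n\quad(1\le i\le n).
\end{gathered} \tag{3.6}$$

Start with $r_0=0$, $\kappa_0=1$ and $g_0=\operatorname{dist}(\cdot,K_1)$. Given stage $n$, let $v=\psi(\xi_{n+1})$. Choose $\tau\in(0,2^{-n}\kappa_n]$ with

$$2r_n+3\tau<g_n(\pi_i)\quad(i\le n),\qquad r_n+\tau\ne\langle v,e\rangle.$$

Put $r_{n+1}=r_n+\tau$, so that $v\notin Z_{n+1}$. Choose $\kappa_{n+1}\in(0,\kappa_n]$ with

$$\kappa_{n+1}<\operatorname{dist}(v,Z_{n+1}),\qquad\kappa_{n+1}\operatorname{dist}(\pi_i,Z_{n+1})\le\tau\quad(i\le n),$$

and define

$$g_{n+1}=\max\{g_n,\ 2r_{n+1}+\kappa_{n+1}\operatorname{dist}(\cdot,Z_{n+1})\}.$$

The values at $\pi_1,\dots,\pi_n$ are unchanged and exceed $2r_{n+1}$. On $Z_{n+1}\subset Z_n+\tau e$ we have $g_n\le2r_n+\tau<2r_{n+1}$. So, near $Z_{n+1}$, the function $g_{n+1}$ equals the second term of the maximum.

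If $\pi_{n+1}$ were in $Z_{n+1}$, the subgradient $v-\pi_{n+1}$ of $g_{n+1}$ at $\pi_{n+1}$ would have norm at most $\kappa_{n+1}<\operatorname{dist}(v,Z_{n+1})$. This is impossible. Hence $g_{n+1}(\pi_{n+1})>2r_{n+1}$, and (3.6) holds at stage $n+1$.

**The limit problem.** The limit $r=\lim r_n$ satisfies $r-r_n\le2^{1-n}\kappa_n$. Since $g_n(p_\infty+re)\le r+r_n$, the function $g=\sup_ng_n$ is finite, convex and $1$-Lipschitz, and it attains its minimum $2r$. Put

$$B=(I-\operatorname{prox}_g)\circ\psi.$$

This operator is $1$-inverse strongly $\psi$-monotone, with $\Omega=\arg\min g$ and $S^*=\psi^{-1}(P_\Omega0)\ne\emptyset$. Since $g\ge g_i$ and $g(\pi_i)=g_i(\pi_i)$, we have $\operatorname{prox}_g\psi(\xi_i)=\pi_i$. All answers are therefore values of $B$, and $\{x_n\}$ is the output of the method on $B$.

Suppose that $k_n\to\infty$. Then the $X$-components of $x_n$ come within $1/3$ of $b_1,b_2,\dots$ in turn, so $\{x_n\}$ is not a Cauchy sequence.

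Suppose instead that $k_n=k$ for all large $n$. For these $n$ we have $g_n\le r+r_n$ on $K_k+re$, so $K_k+re\subset\Omega$. Conversely, by (3.6), every $z\in\Omega$ satisfies

$$\operatorname{dist}(z,Z_n)\le\frac{2(r-r_n)}{\kappa_n}\le2^{2-n}.$$

Thus $\Omega=K_k+re$ and $S^*=\{(r,3-2^{-k},b_k)\}$. But $k_n$ is eventually constant, so the $X$-components of $x_n$ eventually stay more than $1/3$ away from $b_k$. In both cases the method fails. □
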